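# High Accuracy in Imaginary Zeroth Order Optimization Costs Less than a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jongeneel, Yue and Kuhn showed that $K$ complex evaluations minimize an analytic convex function of $n$ variables to within $O(n/K)$. Cutting-plane methods improve this to a linear rate, and for merely smooth functions no superlinear rate is possible. We show that analyticity removes this barrier. If the holomorphic extension is bounded by $M$, a deterministic method finds an $\epsilon$-minimizer with $\mathrm{poly}(n,\log\log(M/\epsilon))\cdot\log^{7/8}(M/\epsilon)$ evaluations. No strong convexity or growth condition is assumed, and the bound is uniform over the function class. With active constraints we obtain the exponent $1-2^{-n}$ in fixed dimension. We also prove that no deterministic method achieves an exponent below $1/2$.

## 1 Introduction

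Let $\mathcal K\subset\mathbb R^n$ be a known non-empty compact convex set, and let $f$ be an unknown function that is convex and analytic near $\mathcal K$. We consider the problem

$$\underset{x\in\mathcal K}{\text{minimize}}\quad f(x) \tag{1.1}$$

and write $x^\star$ for a solution. We ask how many values of $f$, at real or complex points, are needed to find $\hat x\in\mathcal K$ with $f(\hat x)-f(x^\star)\le\epsilon$.

The main theorem of Jongeneel, Yue and Kuhn [JYK21, Theorem 4.2] gives $O(nLR^2/\epsilon)$ evaluations for expected error $\epsilon$. Here $L$ is a Lipschitz constant of $\nabla f$ and $R$ bounds the initial distance to $x^\star$. They use analyticity to differentiate without cancellation. We use it to change the order of convergence.

The idea is as follows. In a direction where $f$ grows like a high power, one bisection gains many digits of accuracy. In a direction where $f$ grows like a low power $(x-a)^k$, the derivative of order $k-1$ is affine and reveals $a$. The difficulty is that these directions are unknown, interact with each other, and change with the accuracy.

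**Notation** For an ellipsoid $E$, we write $\kappa E$ for its dilation about its centre. A *minorant* of a function is an affine function lying below it on all of $\mathbb R^n$. Subsets of an affine subspace are measured by the volume of that subspace. Except in Section 5, the letter $C$ and the constants in $O(\cdot)$ are absolute.

### 1.1 Related work

Acceleration reduces the count to $O(n\sqrt{LR^2/\epsilon})$ [NS17]. At high accuracy, the best uniform bounds we know come from localization. Protasov's method needs $O(n^2\log(n+1)\log(1/\epsilon))$ values [Pro96]. The centre-of-gravity method [NY83] with numerical gradients needs $O(n^2\log(1/\epsilon))$.

Nearly quadratic lower bounds in $n$ were recently proved for non-smooth functions [Ker26; Zha+26]. Dorn et al. [Dor+26] prove that $\Omega(n\min\{n,\sqrt{LR^2/\epsilon}\})$ real evaluations are needed for quadratics. One complex value of a quadratic is determined by three real values, so little can be gained at moderate accuracy. They also prove the lower bound $\Omega(n\log(1/\epsilon))$ for smooth convex functions.

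Higher smoothness and complex oracles have been studied under noise [Jon21; Log+26], where the rates are polynomial. Superlinear rates for Newton-type methods, as in [DMN22], require conditions of the uniform convexity type.

We borrow several ideas. Derivatives are obtained from complex values as in [LM67; ST98]. Renegar [Ren87] locates a cluster of $k$ roots through the derivative of order $k-1$. Comparing sublevel sets with Taylor coefficients, and sorting directions by order of vanishing, come from the theory of convex functions of finite type [BNW88; Sch91]. Shallow cuts and resisting oracles are classical [NY83; GLS88].

### 1.2 Oracle considerations

**Assumption 1.1** (Bounded holomorphic extension)**.** *The set $\mathcal K$ has diameter at most $R$. For some $\bar\delta\in(0,R]$, the function $f$ is holomorphic with $|f|\le M$ on $\Omega=\{z\in\mathbb C^n:\operatorname{dist}(z,\mathcal K)<\bar\delta\}$. It is real and convex on $\Omega\cap\mathbb R^n$. The numbers $R,\bar\delta,M$ are known.*

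**Assumption 1.2** (Complex oracle)**.** *An evaluation returns $f(z)$ exactly, for any chosen $z\in\Omega$.*

By compactness, the functions in [JYK21, Theorem 4.2] satisfy Assumption 1.1 for some $\bar\delta$ and $M$. For an unconstrained problem, take $\mathcal K$ to be a ball containing a minimizer.

**Contribution** For $0<\epsilon\le M$ let $\ell=\lceil\log(9M/\epsilon)\rceil$.

1. If $\nabla f(x^\star)=0$, then $(n+\log(\ell R/\bar\delta))^{O(1)}\,\ell^{7/8}$ evaluations suffice (Theorem 4.2). This covers unconstrained problems. The proof of the constrained case in [JYK21] also uses this condition, through the inequality $\|\nabla f(x)\|_2^2\le2L(f(x)-f(x^\star))$.
2. Without this condition, $C(n,R/\bar\delta)\,\ell^{1-2^{-n}}$ evaluations suffice (Theorem 5.1).
3. Every deterministic method needs $\Omega(\sqrt{\ell/\log\ell})$ evaluations (Theorem 6.1).

To our knowledge, these are the first multivariate $o(\log(1/\epsilon))$ bounds that hold uniformly on this class. The first beats $n^2\ell$ once $\ell$ exceeds a fixed power of $n+\log(2R/\bar\delta)$. That power is large and we have not optimized it. We count only evaluations, and unlike the method of [JYK21], ours is not free of cancellation.

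**Structure** Section 2 collects analytic and geometric tools. Section 3 builds an oracle for minimization over slices, and Section 4 derives the main theorem. Sections 5 and 6 treat active constraints and the lower bound. A routine ellipsoid argument is in the Appendix.

## 2 Preliminaries

Rescale so that $R=M=1$, and write $\delta\le1$ for the rescaled $\bar\delta$. Put

$$q=n+\lceil C_0\log(n\ell/\delta)\rceil,$$

where $C_0$ is a large absolute constant. The constants in terms such as $O(q)$ do not depend on $C_0$, so we may assume that $q$ is much larger than all of them. In Sections 2.2–4 we assume $\nabla f(x^\star)=0$.

### 2.1 Derivatives from complex values

Let $g(\zeta)=\sum_\alpha g_\alpha\zeta^\alpha$ be holomorphic near $0\in\mathbb C^p$, and fix positive integers $k_1,\dots,k_p$. Suppose $\alpha_j<k_j$ for all $j$. The average of $g(\zeta)\zeta^{-\alpha}$ over the grid $\{\zeta:\zeta_j^{k_j}=\rho^{k_j}\ \forall j\}$ tends to $g_\alpha$ as $\rho\downarrow0$, and Cauchy's estimates bound the error explicitly.

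Thus $\prod_jk_j$ evaluations give all these coefficients to any prescribed accuracy. Likewise, the $n$ complex steps $\Im f(x+\mathrm i\rho e_j)/\rho$ give the gradient to any prescribed accuracy.

### 2.2 Sublevel sets

We first confine the sublevel sets to $\mathcal K'=\{x\in\mathbb R^n:\operatorname{dist}(x,\mathcal K)\le\delta/4\}$.

**Lemma 2.1** (Regularization)**.** *There is a convex $\varphi:\mathbb R^n\to\mathbb R$ such that $F=\varphi-\min\varphi$ has the following properties.*

*(i) The set $\{F\le4\}$ lies in the interior of $\mathcal K'$. On $\mathcal K'$, the difference $\varphi-f$ is positive and agrees with a known entire function. The resulting extension of $F$ to $\Omega$ is bounded by $e^\Lambda$, where $\Lambda=O(\ell+n\log(2/\delta))$.*

*(ii) We have $f(x^\star)\le\min\varphi\le\varphi(x^\star)\le f(x^\star)+e^{-\ell}$, and $F\le1/4$ within distance $e^{-q}$ of $x^\star$.*

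*(iii) For any $z\in\mathbb R^n$ and $\eta>0$, at most $n+1$ evaluations give $\varphi(z)$ and a minorant $\psi_z$ of $\varphi$ with $\psi_z(z)\ge\varphi(z)-\eta$.*

*Proof.* Take a $(\delta/16)$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le(48/\delta)^n$. Let $\beta=8(\ell+\log|\mathcal N|+2)/\delta$ and

$$\varphi_0(x)=f(x)+\frac{e^{-\ell}}{|\mathcal N|}\sum_{u\in\mathcal N}\exp\Big(\beta\big(u^{\mathsf T}x-\max_{y\in\mathcal K}u^{\mathsf T}y\big)\Big).$$

The added term is at most $e^{-\ell+\beta\operatorname{dist}(x,\mathcal K)}$ in modulus. On $\partial\mathcal K'$ some exponent is at least $\beta\delta/8$, so $\varphi_0>6$ there.

Let $w(x)=H(\operatorname{dist}(x,\mathcal K)-\delta/4)-1$. Using Cauchy's estimates, choose $H$ so that $w>\varphi_0$ at distances in $[\delta/2,\delta)$ and $H\ge1+\|\nabla\varphi_0\|_2$ at distances up to $\delta/2$. Put $\varphi=\max\{\varphi_0,w\}$ on $\Omega\cap\mathbb R^n$ and $\varphi=w$ elsewhere. Then $\varphi$ is convex and equals $\varphi_0$ on $\mathcal K'$. Since $f\ge f(x^\star)$ and $\|\nabla f\|_2\le2/\delta$ on $\mathcal K'$, parts (i) and (ii) follow.

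For (iii), assume $\eta\le1$. If $\varphi(z)=w(z)$, use a tangent of $w$. Otherwise take $\psi_z(x)=\varphi(z)+g^{\mathsf T}(x-z)-\eta$, where $\|g-\nabla\varphi_0(z)\|_2\le\eta/2$. This lies below $\varphi$ up to distance $\delta/2$ from $\mathcal K$. Beyond that, $\varphi$ grows along normal rays at rate $H\ge\|g\|_2$. □

Fix a minimizer $x^\circ$ of $\varphi$. For a *level* $s\in[0,\ell]$, let $X_s=\{F\le e^{-s}\}$ and let $\|\cdot\|_s$ be the norm with unit ball $X_s-X_s$. These norms increase with $s$.

**Lemma 2.2** (A Bernstein-type inequality)**.** *If $z\in X_s$ and $w\in\mathbb C^n$ satisfies $\|\Re w\|_s+\|\Im w\|_s\le e^{-q}$, then $z+w\in\Omega$ and $|F(z+w)|\le2e^{-s}$. If $w$ is real, then $z+w\in\operatorname{int}\mathcal K'$.*

*Proof.* Choose $p_1,\dots,p_n\in X_s$ maximizing $|\det(p_j-z)_j|$. By Cramer's rule, $w=\sum_jw_j(p_j-z)$ with $|w_j|\le2e^{-q}$. With $\gamma=\delta/(8n)$, consider

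$$G(\theta)=F\Big(z+\gamma\sum_j\sin^2(\theta_j/2)(p_j-z)\Big).$$

The argument lies in $X_s$ for real $\theta$, and in $\Omega$ for $\|\Im\theta\|_\infty\le1$. The three-lines theorem, on the complex line through $\Re\theta$ in the direction $\Im\theta$, gives

$$|G(\theta)|\le e^{-s+(\Lambda+s)\|\Im\theta\|_\infty}.$$

Solve $\gamma\sin^2(\theta_j/2)=w_j$. As $|\sin\zeta|\ge|\Im\zeta|$, we get $|\Im\theta_j|\le2(2e^{-q}/\gamma)^{1/2}\le(\log2)/(\Lambda+\ell)$. This proves the bound. For real $w$, the segment from $z$ to $z+w$ cannot meet $\partial\mathcal K'$, where $F>4$. □

Write $a_k(z,v)=\partial_v^kF(z)/k!$. For $z\in X_s$, real $u,v$ and $i\in\{0,1,2\}$, Cauchy's estimates give

$$|\partial_u^ia_k(z,v)|\le4e^{-s}(e^{2q}\|v\|_s)^k(e^{2q}\|u\|_s)^i. \tag{2.1}$$

Here $\partial_u$ acts on $z$. Define

$$N_s(v)=\sup_{k\ge2}\big(e^s|a_k(x^\circ,v)|\big)^{1/k}.$$

**Lemma 2.3** (The order of a direction)**.** *For $v\ne0$ we have $\|v\|_s\le N_s(v)\le e^{3q}\|v\|_s$. The function $s\mapsto\log N_s(v)$ is convex. Its right derivative is $1/d_s(v)$ for some $d_s(v)\in\{2,3,\dots,\infty\}$.*

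*Proof.* The upper bound follows from (2.1). For $|\rho|\le1/(2N_s(v))$, the Taylor series of $F(x^\circ+\rho v)$ is bounded by $e^{-s}/2$. It agrees with $F$ until the point reaches $\partial\mathcal K'$, which therefore never happens. This gives the lower bound.

The function $\log N_s(v)$ is a supremum of affine functions of $s$ with slopes $1/k$. Suppose its right derivative exceeds $1/k_0$. The supremum over $k>k_0$ has slope at most $1/k_0$, so the derivative is the slope of one of the finitely many other terms. □

In particular, the *order* $d_s(v)$ is non-increasing in $s$.

### 2.3 Ellipsoids

We use John's theorem and the shallow-cut estimate [GLS88, Section 3.3]. The latter says that if a half-space omits a point of $(2n)^{-1}E$, its intersection with $E$ lies in an explicit ellipsoid of volume at most $e^{-1/(Cn)}\operatorname{vol}E$. Hence a subset of volume $e^{-b}\operatorname{vol}E$ can be retained by only $O(nb)$ successive cuts.

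For an affine subspace $A$ and $t>0$, let $S(A,t)=\{x\in A:\varphi(x)\le\min_A\varphi+t\}$. A *$t$-certificate on $A$* consists of an ellipsoid $E\subset A$ with centre $c$ and a finite maximum $\Psi$ of minorants of $\varphi$, such that

$$\varphi\le\varphi(c)+t\ \text{ on }e^{-q}E,\qquad\Psi\ge\varphi(c)-t\ \text{ on }A,\qquad A\cap\{\Psi\le\varphi(c)+4t\}\subset E. \tag{2.2}$$

**Lemma 2.4** (Certification)**.** *Given $A$, $t$, an ellipsoid $\hat E\subset A$ and $b\ge1$, a routine with $q^{O(1)}b$ evaluations either returns a valid $t$-certificate or reports failure. It does not fail if $S(A,t)\subset\hat E$ and $\operatorname{vol}\hat E\le e^b\operatorname{vol}S(A,t)$.*

The proof is in the Appendix. A *chart at level $s$* is the ellipsoid $E_s$ of an $(e^{-s}/4)$-certificate on $\mathbb R^n$. With $c_s$ its centre, (2.2) gives

$$F(c_s)\le e^{-s}/4,\qquad e^{-q}E_s\subset X_s\subset E_s.$$

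Let $|\cdot|_s$ be the Euclidean norm with unit ball $E_s-c_s$. Then $\frac12|\cdot|_s\le\|\cdot\|_s\le e^q|\cdot|_s$. So $|\cdot|_s$, $\|\cdot\|_s$ and $N_s$ agree within factors $e^{O(q)}$.

## 3 A slice oracle

Set

$$m=\lceil\ell^{1/8}\rceil,\qquad T=q^2m^3,\qquad W=q^4T^2.$$

Our method computes charts at the multiples of $T$ in $[0,\ell]$. Fix any such family of charts.

For a multiple $s\ge W$ of $T$, choose a basis $u_1,\dots,u_n$ that is orthogonal for both $|\cdot|_{s-W}$ and $|\cdot|_s$. Order it so that

$$|u_j|_s=e^{W\lambda_j(s)}|u_j|_{s-W},\qquad\lambda_1(s)\ge\dots\ge\lambda_n(s).$$

Let $V_j(s)=\operatorname{span}(u_1,\dots,u_j)$.

If $s+W\le\ell$, then $V_j(s)$ contains some $v\ne0$ in the span of the last $n-j+1$ basis vectors belonging to $s+W$. Put $k_j(s)=d_s(v)$. Convexity of $\log N_s(v)$ yields

$$\lambda_j(s)-O(q/W)\le1/k_j(s)\le\lambda_j(s+W)+O(q/W). \tag{3.1}$$

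Divide the possible orders into the *bins*

$$\{2\},\dots,\{m\},\quad(m,T],\quad(T,2T],\dots,((n+1)T,(n+2)T],\quad((n+2)T,\infty].$$

Call $s$ *regular* if $2W\le s\le\ell-2W$ and, for each $j$, the orders $k_j(s-W)$, $k_j(s)$ and $k_j(s+W)$ share a bin.

**Lemma 3.1** (Most levels are regular)**.** *Only $O(q^2mW/T)$ multiples of $T$ in $[0,\ell]$ are irregular. At a regular level, $\lambda_j(s)$ and $\lambda_j(s+W)$ lie within $O(q/W)$ of the interval spanned by the reciprocals of the bin of $j$. This bin is determined by $\lambda_j(s)$.*

*Proof.* Reciprocals of orders in different bins differ by at least $(qT)^{-2}=q^2/W$. By (3.1), $1/k_j(s)\le1/k_j(s+W)+O(q/W)$. Along each of the $W/T$ progressions of step $W$, the bin of $k_j$ is therefore monotone, and it changes $O(m+n)$ times. Each change spoils at most two levels. The remaining claims follow from (3.1) at $s-W$, $s$ and $s+W$. □

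For the rest of this section fix a regular level $s$. Multiply $\varphi$ by $e^s$ and subtract $s$ from all levels. The current level is then $0$, and Section 2 applies to levels in $[-W,W]$. Write $V_j$ for the current subspaces and $\lambda'_j$ for the exponents at level $W$. Volumes refer to $|\cdot|_0$.

Let $1,\dots,p$ be the indices in singleton bins, with orders $m_1\le\dots\le m_p\le m$. For some $1\le\nu\le n+1$, the bin $(\nu T,(\nu+1)T]$ holds no index. Let $1,\dots,r$ be the indices in earlier bins, and put $V=V_r$. All of these objects, except the $\lambda'_j$, are computable from charts at levels up to the current one.

A *slice* is a translate of $V$. We write $\mu(x)=\min_{x+V}F$.

**Lemma 3.2** (Growth of the norms)**.**

*(a) Let $0\le\tau\le W$. For $j\le p$ and $0\ne v\in V_j$, we have $N_{-\tau}(v)\le e^{O(q)-\tau/m_j}N_0(v)$ and $d_0(v)\le m_j$. For $v\in V$, we have $N_{-\tau}(v)\le e^{O(q)-\tau/(\nu T)}N_0(v)$.*

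*(b) For $0\le\tau\le2T$ there is a Euclidean norm $|\cdot|'_\tau$ with $N_\tau\le e^{O(q)}|\cdot|'_\tau$. Passing from $|\cdot|_0$ to this norm multiplies $j$-dimensional volumes by at most $\exp(\tau\sum_{i\le j}\lambda'_i)$.*

*(c) For each $x$ there is $x'\in x+V$ with $\|x'\|_{2T}\le e^{O(q^2)}|x|_0$.*

*Proof.* The norm bounds in (a) hold at $\tau=W$ by Lemma 3.1, and convexity gives the other $\tau$. Convexity also gives $1/d_0(v)\ge1/m_j-O(q/W)>1/(m_j+1)$.

For (b), scale the basis belonging to level $W$ to a $|\cdot|_0$-orthonormal basis $u'_j$. By convexity, $N_\tau(u'_j)\le e^{O(q)+\tau\lambda'_j}$. Declare the vectors $e^{-\tau\lambda'_j}u'_j$ orthonormal, and use the triangle inequality for $\|\cdot\|_\tau$.

For (c), let $V'=\operatorname{span}(u'_{r+1},\dots,u'_n)$. For $x'\in V'$, Lemma 3.1 and convexity give

$$N_{2T}(x')\le e^{O(q)}N_0(x'),\qquad N_{-\tau}(x')\ge e^{-O(q)-\tau/((\nu+1)T)}N_0(x').$$

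Let $x=x'+v$ with $v\in V$, and take $\tau=Cq\nu(\nu+1)T\le W$. Then (a) gives

$$\|x\|_0\ge\|x'\|_{-\tau}-\|v\|_{-\tau}\ge e^{-Cq\nu}\Big(e^{-O(q)}\|x'\|_0-e^{O(q)-Cq}(\|x'\|_0+\|x\|_0)\Big).$$

For large $C$ this implies $\|x'\|_0\le e^{O(q^2)}\|x\|_0$. In particular $V\cap V'=\{0\}$, so every $x$ has such a decomposition. □

The next lemma is the key step. Convexity on the much larger set $X_{-W}$ forces one derivative of $F$ to be almost affine on each slice of $X_0$.

**Lemma 3.3** (An almost affine derivative)**.** *Let $j\le p$ and $k=m_j$. Let $v\in V_j$ satisfy $|v|_0=1$ and $d_0(v)=k$. For all $z\in X_0$ and $u\in V$,*

$$a_k(z,v)\ge e^{-O(qk)},\qquad|\partial_u^2a_{k-1}(z,v)|\le e^{-10T}\|u\|_0^2.$$

*Proof.* Assume $\|u\|_0=1$ and put $\omega=W/(qT)=q^3T$. Apply (2.1) at levels $0$ and $-W$, using Lemma 3.2(a). For $i\in\{0,2\}$ this gives

$$|\partial_u^ia_l(z,v)|\le e^{O(q(l+1))}\min\{1,\ e^{-(l-k)W/k-i\omega}\}. \tag{3.2}$$

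We have $W/k\ge4\omega$. By Lemma 2.2 at level $-W$, the expansions below are therefore valid for real $|\rho|\le e^\omega$.

By convexity, $N_{-T}(v)\ge e^{-T/k}N_0(v)$. So for $\rho=\pm e^{Cq+T/k}$ we have $\|\rho v\|_{-T}>1$, and hence

$$\sum_la_l(z,v)\rho^l=F(z+\rho v)>e^T.$$

By (3.2), the terms with $l<k$ total at most $e^{O(qk)+T-T/k}\le e^T/4$ in modulus. Those with $l>k$ total at most $1$. Thus $a_k(z,v)\rho^k\ge e^T/2$ for both signs of $\rho$. This proves the first claim and shows that $k$ is even.

Let $b_l=\partial_u^2a_l(z,v)$. Convexity of $F$ gives $\sum_lb_l\rho^l\ge0$. For $\rho=\pm e^\omega$, (3.2) gives

$$\sum_{l\ne k-1}|b_l\rho^l|\le e^{O(qk)+(k-2)\omega}.$$

As $k-1$ is odd, we may choose the sign so that $b_{k-1}\rho^{k-1}\le0$. Hence $|b_{k-1}|\le e^{O(qk)-\omega}\le e^{-10T}$. □

Given $c\in X_0$, let $A=c+V$. For $j=1,\dots,p$ construct an affine function $h_j$ on $A$, with linear part $g_j$, as follows.

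- Choose $v_j\in V_j$ with $|v_j|_0=1$ and $g_1(v_j)=\dots=g_{j-1}(v_j)=0$.
- Let $h_j$ be the linearization at $c$ of $x\mapsto a_{m_j-1}(x,v_j)$. Compute it with error at most $e^{-10T}$ in the constant term and in the dual $\|\cdot\|_0$-norm of the linear part.

By Section 2.1, this takes $O(n^2m)$ evaluations in total.

**Lemma 3.4** (Thin slabs)**.** *Suppose $A$ meets $X_\sigma$, where $0\le\sigma\le2T$. Put $\sigma_0=\sigma$ and $\sigma_j=\sigma-jq^3m_j^3$. Whenever $1\le j\le p$ and $0\le\tau\le\sigma_j$, we have $d_\tau(v_j)=m_j$ and*

$$\begin{aligned}|h_j(x)|&\le e^{O(qm_j)-\tau/m_j}&&(x\in A\cap X_\tau),\\|g_j(u)|&\le e^{O(qm_j)-\tau/m_j}\|u\|_\tau&&(u\in V),\\|g_j(v_j)|&\ge e^{-O(qm_j)}.\end{aligned} \tag{3.3}$$

*Proof.* We use induction over those $j$ with $\sigma_j\ge0$. Put $\tau=\sigma_{j-1}$, and consider the $|\cdot|'_\tau$-volume of the parallelotope spanned by $v_1,\dots,v_j$. By Lemmas 3.1 and 3.2(b), it is at most $\exp(1+\tau\sum_{i\le j}1/m_i)$.

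For $i<j$, the functional $g_i$ vanishes on $v_{i+1},\dots,v_j$. By (3.3) for $i$, the $|\cdot|'_\tau$-distance from $v_i$ to their span is at least $e^{-O(qm_i)+\tau/m_i}$. The volume is $|v_j|'_\tau$ times the product of these distances. Therefore

$$\log\frac{N_\tau(v_j)}{N_0(v_j)}\le\frac\tau{m_j}+O(q^2m_j).$$

By Lemma 3.2(a), the order of $v_j$ is at most $m_j$ at all non-negative levels. If $d_{\sigma_j}(v_j)<m_j$, the left side would be at least

$$\frac\tau{m_j}+\frac{\sigma_{j-1}-\sigma_j}{m_j^2}\ge\frac\tau{m_j}+q^3m_j,$$

a contradiction. So the order equals $m_j$ on $[0,\sigma_j]$.

For every $\tau\in[0,\sigma_j]$ we now have $N_\tau(v_j)=e^{\tau/m_j}N_0(v_j)$. This identity is exact, so the constants do not grow during the induction. For $x\in A\cap X_\tau$, (2.1) gives

$$|\partial_u^ia_{m_j-1}(x,v_j)|\le e^{O(qm_j)-\tau/m_j}\|u\|_\tau^i\qquad(i=0,1).$$

Apply Lemma 3.3, with polarization, on the segment $[c,x]\subset X_0$. It shows that $h_j(x)$ and $g_j(u)$ differ from these two quantities by $O(e^{-10T})$ and $O(e^{-10T})\|u\|_0$. This proves the first two bounds in (3.3). The third follows from $\partial_va_{k-1}(c,v)=ka_k(c,v)$ and Lemma 3.3. □

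**Proposition 3.5** (Slice oracle)**.** *Let $F(c)\le1/2$ and $A=c+V$. Each of the following takes $q^{O(1)}m^2$ evaluations.*

*(i) Given $\sigma\in[0,2T]$, return an $(e^{-\sigma}/100)$-certificate on $A$ or report failure. There is no failure if $\mu(c)\le e^{-\sigma}/2$.*

*(ii) Return $y\in A$ and a minorant $\psi$ of $\varphi$, constant on every slice, with $\varphi(y)-\psi(y)\le\frac1{10}\max\{\mu(c),e^{-2T}\}$.*

*Proof.* For (i), let $p'$ be the number of $j\in\{1,\dots,p\}$ with $\sigma_j\ge0$, and put

$$P=\{x\in A\cap E_0:\ |h_j(x)|\le e^{q^2m-\sigma_j/m_j}\text{ for }j\le p'\}.$$

Apply Lemma 2.4 to the smallest ellipsoid containing $P$, with $b=q^6m^2$.

Suppose $\mu(c)\le e^{-\sigma}/2$, and let $S=S(A,e^{-\sigma}/100)$. Then $S\subset A\cap X_\sigma\subset P$ by Lemma 3.4. The matrix $(g_i(v_j))_{i,j\le p'}$ is triangular, and (3.3) bounds its diagonal from below. Integrating over the sections of $P$ parallel to $V_{p'}$ gives

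$$\log\operatorname{vol}P\le O(q^3m)-\sum_{j\le p'}\frac{\sigma_j}{m_j}\le O(q^5m^2)-\sigma\sum_{j\le p'}\frac1{m_j}.$$

By convexity and Lemma 2.2 at a minimizer on $A$,

$$S\text{ contains a translate of }\{u\in V:\|u\|_\sigma\le e^{-q}/200\}. \tag{3.4}$$

Lemma 3.2(b) then gives $\log\operatorname{vol}S\ge-O(q^2)-\sigma\sum_{j\le r}\lambda'_j$.

For $p'<j\le p$ we have $\sigma/m_j\le q^4m^2$, because $\sigma_j<0$. For $p<j\le r$ we have $\sigma\lambda'_j=O(T/m)=O(q^2m^2)$. Hence $\log(\operatorname{vol}P/\operatorname{vol}S)=O(q^5m^2)$. John's theorem adds at most $n\log n$, so the routine succeeds.

For (ii), note that (i) succeeds at $\sigma=0$. Bisection, with $O(\log T)=O(q)$ calls, finds an integer $\sigma$ at which (i) succeeds and either $\sigma=2T$ or (i) fails at $\sigma+1$. In the latter case $\mu(c)>e^{-\sigma-1}/2$. In both cases $e^{-\sigma}/100\le\frac1{10}\max\{\mu(c),e^{-2T}\}$.

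Let $y$ be the centre of the certificate. By linear programming duality, some convex combination $\psi$ of its minorants is at least $\varphi(y)-e^{-\sigma}/100$ on $A$. Being bounded below on $A$, it is constant along $V$. □

## 4 Convex optimization

By Lemma 3.2(c), the sublevel sets barely shrink transversally to $V$ over $2T$ levels. Few slices are therefore needed to reach the next chart.

**Lemma 4.1** (Long step)**.** *At a regular level $s$, the charts at $s-W$ and $s$ and $q^{O(1)}m^2$ evaluations yield a chart at $s+T$.*

*Proof.* Normalize as in Section 3. Let $F(x)\le\beta e^{-2T}$ with $1\le\beta\le4$, and let $|w|_0\le e^{-q^3}$. Lemma 2.2, Lemma 3.2(c) and convexity give

$$F(x+w)\le1/8,\qquad\mu(x+w)\le2\beta e^{-2T}. \tag{4.1}$$

*Finding a good point.* Let $Z$ be the $|\cdot|_0$-ball of radius $e^{-q^3}$ about $x^\circ$. On $Z$ we have $F\le1/8$ and $\mu\le2e^{-2T}$. Run $Cq^5$ steps of the ellipsoid method from $E_0$. At a centre $c$, choose a minorant $\psi$ as follows and keep $\{\psi\le\psi(c)\}$, stopping if $\psi$ is constant.

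- If $\varphi(c)>\varphi(c_0)+1/4$, take $\psi=\psi_c$ with $\eta=1/8$. Then $\psi(c)>\max_Z\psi$.
- Otherwise $F(c)\le1/2$, and we take $\psi$ from Proposition 3.5(ii). If $\mu(c)>3e^{-2T}$, then $\psi(c)\ge\min\varphi+0.9\mu(c)>\max_Z\psi$.

The ball $Z$ cannot survive $Cq^5$ cuts. So some call of the slice oracle has $\mu(c)\le3e^{-2T}$, and the best point $y$ returned satisfies $F(y)\le4e^{-2T}$.

*Recovering the shape.* Let $e_1,\dots,e_{n-r}$ be a $|\cdot|_0$-orthonormal basis of $V^\perp$. By (4.1), Proposition 3.5(ii) at $y+e^{-q^3}e_j$ returns a point $y_j\in X_T$. Part (i), at $y$ with $\sigma=T$, returns an ellipsoid $E'$ with $e^{-q}E'\subset X_T$. This ellipsoid contains $S=S(y+V,e^{-T}/100)$.

The convex hull of $e^{-q}E'$ and the $y_j$ lies in $X_T$. Its largest inscribed ellipsoid $J$ satisfies $\operatorname{vol}J\ge e^{-O(q^4)}\operatorname{vol}S$. On the other hand, each slice of $X_T$ lies in a translate of $V\cap(X_T-X_T)$, and $X_T\subset E_0$. So (3.4) gives $\operatorname{vol}X_T\le e^{O(q^2)}\operatorname{vol}S$.

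A point outside $\kappa J$ spans with $J$ a convex set of volume at least $\kappa\operatorname{vol}J/(2n)$. Hence $J\subset X_T\subset e^{q^5}J$. By convexity, $\{F\le e^{-T}/4\}$ has volume at least $4^{-n}\operatorname{vol}X_T$. Lemma 2.4, with $\hat E=e^{q^5}J$ and $b=2q^6$, therefore returns a chart at level $T$. □

Regularity depends on later levels, so the method cannot test it. It attempts the long step and relies on the certificate.

> **Algorithm 1** Complex zeroth order optimization with long steps
>
> 1. Compute a chart at level $s=0$.
> 2. While $s<\ell$, put $s'=\min\{s+T,\ell\}$ and do the following.
>    - If $2W\le s\le\ell-2W$, assign each $j$ the bin whose reciprocal interval is nearest to $\lambda_j(s)$, and attempt the long step. Abandon it if an instruction is undefined or its budget is exceeded.
>    - If no chart at $s'$ was obtained, compute one by Lemma 2.4 with $\hat E=E_s$ and $b=3qT$.
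>    - Set $s=s'$.
> 3. Extract a point of $\mathcal K$ from $E_\ell$, as in the proof below.

**Theorem 4.2** (Convergence rate of Algorithm 1)**.** *Let Assumptions 1.1 and 1.2 hold, and let $\nabla f(x^\star)=0$. Let $0<\epsilon\le M$ and $\ell=\lceil\log(9M/\epsilon)\rceil$. Then Algorithm 1 returns $\hat x\in\mathcal K$ with $f(\hat x)-f(x^\star)\le\epsilon$ after at most*

$$\big(n+\log(\ell R/\bar\delta)\big)^{C}\;\ell^{7/8}$$

*evaluations, where $C$ is an absolute constant.*

*Proof.* By Lemma 2.1, $\{F\le1/4\}$ contains a ball of radius $e^{-q}$ and lies in a known ball of radius $2$. So the first chart costs $q^{O(1)}$ evaluations.

The set $\{F\le e^{-s'}/4\}$ lies in $E_s$ and contains $x^\circ+\frac14e^{-T}(X_s-x^\circ)$. Hence the fallback in step 2 always succeeds, at cost $q^{O(1)}T$. The run thus produces a valid family of charts, and Section 3 applies to this family.

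By Lemma 4.1, the fallback is used only at irregular levels. By Lemma 3.1, step 2 costs

$$q^{O(1)}\Big(\frac\ell T\,m^2+\frac{mW}T\,T\Big)=q^{O(1)}\Big(\frac\ell m+m^7\Big)=q^{O(1)}\ell^{7/8}.$$

For step 3, let $B=\{w:|w|_\ell\le e^{-2q}\}$. Since $x^\star\in X_\ell$, Lemma 2.2 gives $F\le2e^{-\ell}$ on $x^\star+B$. Run the ellipsoid method from $2E_\ell$. If a centre $c$ lies outside $\mathcal K+B$, separate it from that set. If $\varphi(c)>\varphi(c_\ell)+3e^{-\ell}$, cut with $\psi_c$, taking $\eta=e^{-\ell}$.

Both cuts retain $x^\star+B$. Within $O(q^3)$ steps we therefore meet a centre $c\in\mathcal K+B$ with $F(c)\le4e^{-\ell}$. Take $\hat x\in\mathcal K\cap(c+B)$. Lemma 2.2 gives $F(\hat x)\le8e^{-\ell}$, and Lemma 2.1 gives $f(\hat x)\le f(x^\star)+9e^{-\ell}$. □

For fixed $n$ and $R/\bar\delta$, a budget of $K$ evaluations thus gives worst-case error at most $M\exp(-K^{8/7-o(1)})$. Running any earlier method alongside, and keeping the better output, preserves that method's guarantee for small $K$.

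## 5 Constrained convex optimization

When $\nabla f(x^\star)\ne0$, a simpler argument still gives a superlinear rate. It cuts projections orthogonal to directions that are already thin, a device also used in [LPV18]. For $n=1$ it is just bisection followed by interpolation.

**Theorem 5.1** (Arbitrary convex constraints)**.** *Under Assumptions 1.1 and 1.2, a deterministic method solves (1.1) to accuracy $\epsilon$ with at most $C(n,R/\bar\delta)\,\ell^{1-2^{-n}}$ evaluations.*

*Proof.* Constants may depend on $n$ and $\delta$, so we may assume $\ell$ is large. Put $\eta=e^{-\ell}$ and $\beta_j=\ell^{1-2^{j-1-n}}$. We shrink a compact convex set $Y$, initially $\mathcal K$, until it is empty.

In phase $p=0,\dots,n$ we have orthonormal $u_1,\dots,u_p$ such that $Y$ has width at most $e^{-\beta_j}$ in direction $u_j$. Let $\pi$ project onto their orthogonal complement. If $p<n$ and $\pi Y$ has width at most $e^{-\beta_{p+1}}$ in some direction of that complement, take this direction as $u_{p+1}$ and start the next phase.

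Otherwise let $Y'$ be the fibre of $Y$ over the centroid of $\pi Y$. Expand $\nabla f$ at a point of $Y'$ in the directions $u_1,\dots,u_p$, up to degree $O(\ell/\beta_j)$ in $u_j$. By Cauchy's estimates and Section 2.1, $O(\prod_{j\le p}\ell/\beta_j)$ evaluations give a polynomial map $g$ with $\|g-\nabla f\|_2\le\eta$ on $Y'$.

Choose $y\in Y'$ with $g(y)^{\mathsf T}(x-y)\ge-\eta$ for all $x\in Y'$. Such a point exists, since a minimizer of $f$ on $Y'$ qualifies. Record $f(y)$, and intersect $Y$ with $\{x:g(y)^{\mathsf T}(x-y)\le-2\eta\}$. If this removes $x^\star$, convexity gives $f(y)\le f(x^\star)+3\eta$.

The cut removes all of $Y'$, so in phase $n$ it empties $Y$. In an earlier phase, the new projection is convex and misses the old centroid. By Grünbaum's inequality [Grü60], its volume is at most $1-1/e$ times the old one. Phase $p<n$ therefore ends after $O(\beta_{p+1})$ cuts.

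Some cut removes $x^\star$, so the best recorded point is accurate enough. Finally,

$$\beta_{p+1}\prod_{j\le p}\frac\ell{\beta_j}=\prod_{j\le n}\frac\ell{\beta_j}=\ell^{1-2^{-n}}\qquad(p<n).\qquad\square$$

## 6 A lower bound

Newton's method needs only $O(\log\ell)$ steps near a non-degenerate minimizer. No such bound holds uniformly on our class.

**Theorem 6.1** (Lower bound)**.** *Let $\mathcal K$ be the ball of radius $1/2$ about $0$, and let $R=\bar\delta=M=1$. For every deterministic method with $K\ge2$ evaluations, some convex polynomial satisfying Assumption 1.1 and $\nabla f(x^\star)=0$ has*

$$f(\hat x)-f(x^\star)\ge\exp(-CK^2\log K).$$

*Proof.* Our functions depend only on the first coordinate, so take $n=1$. Let $z_1,\dots,z_K\in\mathbb C$ be the queries and $z_J$ the output, where $J=K+1$. Put $D=12J$ and $\theta=K^{-C_1}$ with $C_1$ large, and let

$$\rho_j=\theta^{4j-3},\qquad b_j=\theta^{4j-2},\qquad r_j=\theta^{4j}.$$

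Start from $x_0=0$ and $f_0(x)=x^D$. On receiving $z_j$, choose $x_j=x_{j-1}\pm r_j$ with $|z_j-x_j|\ge r_j$. Then $|z_i-x_j|\ge r_i/2$ and $|x_i-x_j|\le\theta b_i$ for $1\le i\le j$.

We construct a real polynomial $f_j=(x-x_j)^{D-2j}G_j$ of degree at most $D$. It will agree with $f_{j-1}$ at $z_1,\dots,z_{j-1}$ and satisfy

$$G_j=(1+O(jK^2\theta))\prod_{i=1}^j\big((x-x_i)^2+b_i^2\big)\quad\text{on }\mathbb R. \tag{6.1}$$

The oracle answers $e^{-C_2K}f_j(z_j)$, for a large constant $C_2$.

*The inductive step.* Use the variable $y=x-x_j$. Write $h=x_j-x_{j-1}$, $d=D-2j$, $\rho=\rho_j$, $b=b_j$ and $G=G_{j-1}$. Let $P=\prod_{i<j}(x-z_i)(x-\bar z_i)$ and $\Gamma=G/P$.

On the complex disc $|y|\le2\rho$, both $P/P(0)$ and $G/G(0)$ are $1+O(K^2\theta)$. For $G$, this follows from (6.1) and repeated use of Markov's inequality on $[-r_{j-1},r_{j-1}]$.

Let $\Pi$ be the Taylor polynomial of degree $d-1$ of $(y+h)^{d+2}\Gamma(y)$ at $y=0$. Set

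$$f_j=f_{j-1}-P\Pi+b^2\Gamma(0)Py^d.$$

This has the required degree, interpolation property and zero. The function $\Pi/y^d$ is the principal part at $0$ of

$$\Delta(y)=\big((y+h)^{d+2}y^{-d}-y^2\big)\Gamma(y).$$

For $\rho/2\le|y|\le2\rho$ we have $|\Delta|=O(K\theta b^2)\Gamma(0)$. By Cauchy's formula, the same bound holds for its regular part on $|y|\le\rho$ and for its principal part on $|y|\ge\rho$. For all real $y$, therefore,

$$G_j=(1+O(K\theta))\,y^2G+(1+O(K\theta))\,b^2\Gamma(0)P.$$

If $|y|\le\rho$, the last term is $(1+O(K^2\theta))b^2G$. If $|y|\ge\rho$, we use

$$\frac{P(y)}{P(0)}\le\prod_{i=1}^{j-1}\Big(1+\frac{2|y|}{r_i}\Big)^2.$$

For $i\le j-2$, the factor is at most $(1+4\theta^4)(1+y^2/b_{i+1}^2)$. For $i=j-1$, it is at most $4y^2/\rho^2$. By (6.1), the product is $O(y^2/\rho^2)\,G(y)/G(0)$, so the last term is $O(\theta^2)y^2G$.

In both cases $G_j=(1+O(K^2\theta))(y^2+b^2)G$, which proves (6.1).

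*Convexity.* Let $y=x-x_J\ne0$ and $g=y^{10J}\prod_{i=1}^J((x-x_i)^2+b_i^2)$. Each of the $2J$ non-real zeros of $g$ is at distance at least $|y|/2$ from $x$. Logarithmic differentiation gives

$$y^2g''/g\ge(10J-4J)^2-10J-8J\ge1.$$

On the interval of radius $|y|/(100J)$ about $x$ we have $g\le2g(x)$, and so $|f_J-g|=O(K^3\theta)g(x)$. Two applications of Markov's inequality give $|(f_J-g)''(x)|=O(K^9\theta)g(x)/y^2$. Hence $f_J$ is convex, with minimum $0$ at $x_J\in\mathcal K$.

*Conclusion.* We have $|f_J|\le2\cdot3^D$ on $[-2,2]$. By Bernstein's growth inequality, $|f_J|\le e^{O(K)}$ on the disc of radius $2$. So $f=e^{-C_2K}f_J$ is admissible, and it agrees with all the answers. Finally, $f_J(z_J)\ge r_J^D/2=\exp(-O(K^2\log K))$. □

For $n=1$, Theorems 5.1 and 6.1 match up to a factor $\sqrt{\log\ell}$.

## 7 Future work

For unconstrained problems, the optimal deterministic exponent of $\log(1/\epsilon)$ lies in $[1/2,7/8]$ in every dimension. We do not know its value for $n\ge2$. It is also open whether an exponent below $1$ and independent of $n$ is possible with arbitrary active constraints. A practical version of Algorithm 1 would need a much smaller polynomial factor and an analysis in finite precision.

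## A Appendix

*Proof of Lemma 2.4.* The case $\dim A=0$ is immediate. Put $N=2n^{3/2}$ and $t'=t/(6N)$, and start from $E=E^0=(2N+2)\hat E$. Let $U$ be the least value seen so far and $\Psi$ the maximum of the minorants collected.

In each step, apply Lemma 2.1(iii) with $\eta=t'$ at the centre $c$ and at the endpoints of the axes of $(2n)^{-1}E$. If one of these points $z$ has $\psi_z(z)>U+t'$, cut with $\{\psi_z\le U+t'\}$. Otherwise stop, and propose the ellipsoid $61NE$ together with $\Psi$.

The convex hull of the test points contains $N^{-1}E\supset e^{-q}(61NE)$, and $\varphi\le U+2t'$ on it. So the first condition of (2.2) holds. The other two can be checked without evaluations. Report failure if they do not hold, or if the budget runs out.

Now suppose the hypotheses on $\hat E$ and $b$ hold. Throughout the run,

$$E\supset E^0\cap\{\Psi\le U+t'\}\supset S(A,t').$$

By convexity, $\operatorname{vol}S(A,t')\ge(6N)^{-n}\operatorname{vol}S(A,t)$. So the routine stops within $q^{O(1)}b$ evaluations.

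At that point $\psi_c(c)\ge U-t'$, and $\psi_c\le U+2t'$ on $N^{-1}E$. Hence $\psi_c\ge U-4Nt'$ on $E$. The ellipsoid $E$ contains a minimizer $x'$ of $\varphi$ on $A$, so $N^{-1}E\subset S(A,t)\subset\hat E$. It follows that $E\subset(N+1)\hat E$, which lies in the relative interior of $E^0$.

By convexity, all of $A\cap\{\Psi\le U+t'\}$ then lies in $E$. Therefore $\Psi\ge U-4Nt'\ge\varphi(c)-t$ on $A$.

Finally, let $x\in A$ satisfy $\Psi(x)\le\varphi(c)+4t\le U+5t$. Since $\Psi(x')\le U$, the point $x'+(x-x')/(30N)$ has $\Psi\le U+t'$ and so lies in $E$. Thus $x\in61NE$. □
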